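\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cost}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\oc}{\textnormal{Online\_Cluster}}
\newcommand{\swc}{\textnormal{Sweep\_Cluster}}

\title{Online $k$-means Clustering on Arbitrary Data Streams:\\ A Short Deterministic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-means clustering, each point of a stream $X$ pays its squared distance to centers that were chosen before it arrived. Bhattacharjee, Imola, Moshkovitz and Dasgupta showed that, with probability $1-\delta$, a total loss of $O(\cost_k(X)+\Lambda(X))$ can be achieved efficiently with $O(k\log^6\frac n\delta)$ centers. Here $\cost_k(X)$ is the optimal $k$-means cost, and $\Lambda(X)$ is the loss of a learner that keeps every point as a center.

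We prove this guarantee with a deterministic algorithm that keeps only $O(k\log n)$ centers. The algorithm has one insertion rule and two deletion rules. Its analysis takes about a page and uses the triangle inequality, the pigeonhole principle and elementary sums. An independent appendix gives a short proof for the original randomized algorithm as well.
\end{abstract}

\section{Introduction}

An online learner must commit to a model before it sees the next observation, and it may assume nothing about where the observations come from. When the model is a set of cluster centers, we get the \emph{online $k$-means} problem. At each time $t$,
\begin{itemize}
\item a point $x_t\in\R^d$ arrives;
\item if $t\ge2$, the learner pays $d(x_t,S_{t-1})^2$, the squared distance to its nearest current center;
\item the learner chooses its next set of centers $S_t$.
\end{itemize}
The loss on the prefix $X_n=(x_1,\dots,x_n)$ is measured against two quantities. One is $\cost_k(X_n)$, the cost of the best $k$ fixed centers. The other is $\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2$, which is paid even by a learner that keeps all past points as centers.

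The main theorem of Bhattacharjee, Imola, Moshkovitz and Dasgupta \cite[Theorem 1]{BIMD} says that loss $O(\cost_k(X_n)+\Lambda(X_n))$ is achievable with $O(k\log^6\frac n\delta)$ centers and $O(kd\log^6\frac n\delta)$ time and memory per step, for all $n$ at once, with probability $1-\delta$. Their algorithm samples centers at a rate tuned by doubling, and it restarts the tuning when a $k$-center subroutine reports a change of scale. Their proof combines a decomposition of the optimal clusters into rings, two nested decompositions of time, an inductive tail bound, a martingale Bernstein inequality, and a charging scheme on a nearest-neighbor tree.

We replace all of this with three ideas.

First, every point becomes a center when it arrives, and it receives a \emph{radius} whose square bounds its loss. The radii are chosen so that stored points with large radii are far from each other.

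Second, whenever $2k$ centers have about the same radius, we delete all of them. No $k$ centers can be close to more than half of such a group, so the optimal solution pays a constant fraction of the group's loss on the very same points.

Third, if there are still too many centers, we delete the one with the smallest radius. Each scale holds fewer than $2k$ centers, so this radius lies many scales down and its loss is negligible.

The result is Algorithm~\ref{alg:main}, which has the following guarantee.

\begin{thm}[\textbf{Upper Bound}]\label{thm:main}
For every data sequence $X$, every positive integer $k$ and every $n\ge2$, the deterministic algorithm $\swc(X,k)$ satisfies:
\begin{enumerate}
\item (Approximation Factor) $\sum_{t=2}^n d(x_t,S_{t-1})^2\le 2\Lambda(X_n)+1211\,\cost_k(X_n)$.
\item (Center Complexity) $|S_n|\le 2k(1+\lceil\log n\rceil)$.
\item (Memory and Time Complexity) Step $n$ takes $O(kd\log n)$ time and memory.
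\end{enumerate}
\end{thm}

This gives all three guarantees of \cite[Theorem 1]{BIMD}, with no failure probability and with $\log n$ in place of $\log^6\frac n\delta$. We have not optimized the constants.

The theorem in \cite{BIMD} is phrased as a statement about that paper's own algorithm, \oc{}. For readers interested in that algorithm, Appendix~\ref{app:original} gives a short proof of the statement in that form. The proof of Theorem~\ref{thm:main} does not use the appendix.

\section{Related Work}

Cohen-Addad, Guedj, Kanade and Rom \cite{CGKR} studied this loss for a learner restricted to exactly $k$ centers; see \cite{GLWZ} for recent work in that model. The closest work to ours is \cite{BIMD}, to which we owe the parameter $\Lambda$ and the form of Theorem~\ref{thm:main}. We know of no other proof of its main theorem.

In the streaming setting, a standard tool is Meyerson's rule \cite{Meyerson}, which opens a center with probability proportional to the cost of the new point. It underlies \cite{BMORST,LSS,Lang} and also \cite{BIMD}. It yields summaries of $O(k\log n)$ points when only the final clustering is judged \cite{BMORST,Lang}. Its behavior on adaptively chosen streams is studied in \cite{CGMS}. Algorithm~\ref{alg:main} does no sampling.

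Our ingredients come from two other sources. The rule that assigns radii is a real-valued version of insertion into a cover tree \cite{BKL}, and our packing and covering arguments are those familiar from cover trees and from incremental $k$-center clustering \cite{CCFM}. The deletion of whole groups is the flush-when-full rule for paging \cite{KMRS}, applied at each scale and compared with an optimum of half the capacity, as in \cite{ST}. Our contribution is to combine these so that they control the online $k$-means loss, with no estimate of the optimal cost.

\section{Preliminaries}

\paragraph{Notation} We write $d(x,y)$ for Euclidean distance and $d(x,S)=\min_{s\in S}d(x,s)$. For a finite collection $G$ of data points, let
\[
\cost(G,C)=\sum_{x\in G}d(x,C)^2,\qquad \cost_k(G)=\min_{|C|=k}\cost(G,C).
\]
Data points are identified by their arrival times, so two points at the same location count separately. Logarithms are to base $2$.

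\paragraph{Setting} The sequence $X$ is arbitrary and may be infinite. Storing a number, or performing an arithmetic operation or comparison, has unit cost. Since Algorithm~\ref{alg:main} is deterministic, Theorem~\ref{thm:main} holds even when $x_t$ is chosen with knowledge of $S_{t-1}$.

\section{Algorithm Description}

\subsection{Motivation: A Single Scale}

Suppose that all distances between distinct locations equal $1$. A learner can store each point on which it pays, and empty its memory whenever it holds $2k$ points. It then pays $2k$ per group. Any $k$ fixed centers are at distance at least $1/2$ from $k$ members of the group, so they pay at least $k/4$. The groups are disjoint, so these comparisons add up.

For general data we run this argument at all scales at once. Two things need care. The number of occupied scales must stay small. Also, a deletion must not leave an old point far from every center, because a repetition of that point adds nothing to $\Lambda$.

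\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{$\swc(X,k)$.}\label{alg:main}
\DontPrintSemicolon
$S\gets\{x_1\}$, $\rho_1\gets\infty$, and output $S_1=S$\;
\For{$t=2,3,\dots$}{
Among the $x_s\in S$ with $d(x_t,x_s)\le\rho_s/2$, choose a nearest one as the \emph{parent} of $x_t$\label{line:parent}\;
Add $x_t$ to $S$, with \emph{radius} $\rho_t$ equal to its distance from its parent\;
\textbf{Sweep:} if some $2k$ points of $S$ have radii in a common interval $[r,2r]$ with $0\le r<\infty$, delete one such group of $2k$ points\label{line:sweep}\;
\textbf{Trim:} if $|S|>2k(1+\lceil\log t\rceil)$, delete a point of smallest radius\;
Output $S_t=S$\;
}
\end{algorithm}

\paragraph{Center selection:} The point $x_1$ is the only one of infinite radius, and neither rule deletes it. Thus line~\ref{line:parent} always finds a parent. Radii and parents never change, and deleted points never return. If $x_s$ is the parent of $x_t$, then
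\begin{equation}\label{eq:radius}
d(x_t,S_{t-1})\le\rho_t\le\rho_s/2 .
\end{equation}

\paragraph{Removing centers:} After line~\ref{line:sweep}, and hence at the end of each step,
\begin{equation}\label{eq:sparse}
\text{every interval $[r,2r]$ contains the radii of fewer than $2k$ points of $S$.}
\end{equation}
Indeed, $S_1$ has this property. If $S_{t-1}$ has it, then any offending group at time $t$ contains $x_t$, and deleting that group leaves a subset of $S_{t-1}$.

\section{Analysis of Algorithm \ref{alg:main}}

Fix $n\ge2$ and consider only the first $n$ steps. Let $C$ be an optimal set of $k$ centers for $X_n$, and put
\[
L=\cost(X_n,C),\qquad R=4\sqrt{L/k},\qquad B=\{x_t\in S_n:\rho_t>R\}.
\]
Note that $kR^2=16L$ and $x_1\in B$. The algorithm knows none of these quantities.

The proof has three steps. The first compares radii with the optimal cost, and shows that $B$ is small.

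\begin{prop}\label{prop:pack}
Let $G$ consist of $2k$ points that are in $S$ at the same moment and have radii at least $r\ge0$. Then $\cost(G,C)\ge kr^2/16$, and so $r\le R$. In particular, $S$ always has fewer than $2k$ points of radius greater than $R$.
\end{prop}

The second pays for all points outside $B$.

\begin{prop}\label{prop:radii}
Every deleted point has radius at most $2R$, and $\sum_{x_t\in X_n\setminus B}\rho_t^2\le187L$.
\end{prop}

The third is a crude bound on a single loss, which we use only for the points of $B$.

\begin{prop}\label{prop:cover}
For $2\le t\le n$, we have $d(x_t,S_{t-1})\le d(x_t,X_{t-1})+4R$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Approximation Factor:} By \eqref{eq:radius} and Proposition~\ref{prop:radii}, the points outside $B$ have total loss at most $187L$. By Proposition~\ref{prop:cover}, a point $x_t\in B$ with $t\ge2$ has loss at most $2d(x_t,X_{t-1})^2+32R^2$. By Proposition~\ref{prop:pack}, $|B|<2k$. Therefore
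\[
\sum_{t=2}^n d(x_t,S_{t-1})^2\le187L+2\Lambda(X_n)+64kR^2=2\Lambda(X_n)+1211L .
\]

\textbf{Center Complexity:} If step $t$ does not trim, then $|S_t|\le2k(1+\lceil\log t\rceil)$. If it does, then $|S_t|\le|S_{t-1}|$. The bound follows by induction.

\textbf{Memory and Time:} The algorithm stores only $t$ and the points of $S$ with their radii, sorted by radius. Finding the parent takes $|S_{t-1}|$ distance computations. To find a group to sweep, compare each radius with the one $2k-1$ places later in the list. This scan, the insertion and the deletions take $O(|S_{t-1}|d)$ time.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pack}: Packing}

Take $x_s,x_t\in G$ with $s<t$. Then $x_s$ was in $S$ when $x_t$ arrived. If it was a candidate in line~\ref{line:parent}, then $d(x_t,x_s)\ge\rho_t$. If it was not, then $d(x_t,x_s)>\rho_s/2$. In both cases $d(x_t,x_s)\ge r/2$.

Hence each center of $C$ is at distance less than $r/4$ from at most one point of $G$. At least $k$ points of $G$ are therefore at distance at least $r/4$ from $C$, which gives
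\[
kr^2/16\le\cost(G,C)\le L=kR^2/16 .
\]
For the last claim, take $r$ to be the smallest radius among any $2k$ points of $S$. \qed

\subsection{Proof of Proposition \ref{prop:radii}: Summing the radii}

A point of $X_n\setminus B$ has been swept, has been trimmed, or is still stored and has radius at most $R$. For $j\ge0$, call the interval $[R/2^{j+1},R/2^j]$ \emph{scale $j$}.

\paragraph{Swept points:} Let $G$ be a swept group, with radii in $[r,2r]$. By Proposition~\ref{prop:pack}, these radii are at most $2R$, and their squares sum to at most $2k(2r)^2\le128\,\cost(G,C)$. The swept groups are disjoint, so together they contribute at most $128L$.

\paragraph{Trimmed points:} Consider $S$ just before a trim at time $t$. A radius greater than $R/t$ either exceeds $R$ or lies in one of the first $\lceil\log t\rceil$ scales. By Proposition~\ref{prop:pack} and \eqref{eq:sparse}, at most $2k(1+\lceil\log t\rceil)$ points of $S$ have such a radius. Since $S$ has more points than that, the trimmed point has radius at most $R/t$. Trimmed points thus contribute at most $\sum_{t\ge2}R^2/t^2\le R^2\le16L$.

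\paragraph{Stored points:} By \eqref{eq:sparse}, each scale contains the radii of fewer than $2k$ points of $S_n$. So $S_n\setminus B$ contributes at most $2k\sum_{j\ge0}R^2/4^j=\frac83kR^2\le43L$.

\medskip\noindent The three contributions add up to at most $187L$. \qed

\subsection{Proof of Proposition \ref{prop:cover}: Covering the past}

Start at a point of $X_{t-1}$ nearest to $x_t$, and move from child to parent until reaching a point of $S_{t-1}$. The walk ends because arrival times decrease and $x_1\in S_{t-1}$. Each move leaves a deleted point, and its length is that point's radius, which is at most $2R$ by Proposition~\ref{prop:radii}. By \eqref{eq:radius}, each move is at most half as long as the next. The walk therefore has length at most $2R(1+\frac12+\frac14+\cdots)=4R$, and the triangle inequality gives the claim. \qed

\medskip\noindent This completes the proof of Theorem~\ref{thm:main}.

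\begin{thebibliography}{99}

\bibitem{BKL} A.~Beygelzimer, S.~Kakade and J.~Langford. Cover trees for nearest neighbor. In \emph{ICML}, 2006.

\bibitem{BIMD} R.~Bhattacharjee, J.~Imola, M.~Moshkovitz and S.~Dasgupta. Online $k$-means clustering on arbitrary data streams. In \emph{ALT}, PMLR 201:204--236, 2023. arXiv:2102.09101.

\bibitem{BMORST} V.~Braverman, A.~Meyerson, R.~Ostrovsky, A.~Roytman, M.~Shindler and B.~Tagiku. Streaming $k$-means on well-clusterable data. In \emph{SODA}, 2011.

\bibitem{CCFM} M.~Charikar, C.~Chekuri, T.~Feder and R.~Motwani. Incremental clustering and dynamic information retrieval. \emph{SIAM J. Comput.}, 33(6):1417--1440, 2004.

\bibitem{CGMS} E.~Cohen, E.~Gribelyuk, P.~Manurangsi and U.~Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669, 2026.

\bibitem{CGKR} V.~Cohen-Addad, B.~Guedj, V.~Kanade and G.~Rom. Online $k$-means clustering. In \emph{AISTATS}, 2021.

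\bibitem{GLWZ} N.~Gogate, A.~Lu, D.~P. Woodruff and S.~Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

\bibitem{KMRS} A.~Karlin, M.~Manasse, L.~Rudolph and D.~Sleator. Competitive snoopy caching. \emph{Algorithmica}, 3:79--119, 1988.

\bibitem{Lang} H.~Lang. Online facility location on semi-random streams. arXiv:1711.09384, 2017.

\bibitem{LSS} E.~Liberty, R.~Sriharsha and M.~Sviridenko. An algorithm for online $k$-means clustering. In \emph{ALENEX}, 2016.

\bibitem{Meyerson} A.~Meyerson. Online facility location. In \emph{FOCS}, 2001.

\bibitem{ST} D.~Sleator and R.~Tarjan. Amortized efficiency of list update and paging rules. \emph{Commun. ACM}, 28(2):202--208, 1985.

\end{thebibliography}

\appendix

\section{A Short Analysis of the Original Algorithm}\label{app:original}

We first recall \oc{} from \cite{BIMD}. Put $g_t=\log\frac{2t}\delta$ and $L_t=\cost_k(X_t)$. A deterministic $k$-center subroutine \cite{CCFM} supplies a set $Z_t\subseteq X_t$ of at most $k$ points and a number $w_t$. Every point of $X_t$ is within $w_t$ of $Z_t$, and $w_t\le8\min_{|C|=k}\max_{s\le t}d(x_s,C)$. As in \cite{BIMD}, the subroutine is charged $O(kd)$ time and memory per step.\footnote{One routine meeting these bounds in the worst case is Algorithm~\ref{alg:main} with no sweeps and with a trim whenever $|S|>k$. Let $w_t$ be twice the largest radius deleted so far, or $0$ if there is none. The proof of Proposition~\ref{prop:cover} gives the covering bound. When $w_t>0$, the proof of Proposition~\ref{prop:pack} gives $k+1$ points at pairwise distance at least $w_t/4$.} Using the optimal $k$-means centers as a $k$-center solution, and $Z_t$ as a $k$-means solution, we get
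\begin{equation}\label{eq:w}
w_t^2/64\le L_t\le t\,w_t^2 .
\end{equation}
Let $\tau_1=k+1$, and let $\tau_i$ be the first $t>\tau_{i-1}$ with $w_t>16\sqrt t\,w_{\tau_{i-1}}$, or $\infty$ if there is none. Call each interval $[\tau_i,\tau_{i+1})$ an \emph{epoch}. The algorithm takes each of $x_1,\dots,x_k$ as a center, stamped with its arrival time. At each time $t>k$ it does the following.
\begin{enumerate}
\item If $t=\tau_i$, set the \emph{price} $P\gets w_t^2/(128k)$ and the counter $F\gets0$. If also $i\ge2$, replace all centers stamped $\tau_{i-1}$ or earlier by $Z_{\tau_{i-1}}$, stamped $\tau_{i-1}$.
\item Let $\ell_t$ be the distance from $x_t$ to the current centers. With probability $p_t=\min\{1,\ell_t^2g_t^4/P\}$, \emph{select} $x_t$: add it as a center stamped $t$, and increase $F$ by one.
\item If $F>25kg_t^5$, double $P$ and set $F\gets0$.
\end{enumerate}
We read $0/0$ as $0$ and $c/0$ as $\infty$ for $c>0$. The pseudocode of \cite{BIMD} omits the setting of the price at $\tau_1$. We follow its text and proof, which treat $\tau_1$ as a scale change.

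\begin{thm}[{\cite[Theorem 1]{BIMD}}]\label{thm:original}
Fix $X$, $k$ and $0<\delta<1$. With probability at least $1-\delta$, for all $n\ge2$, \oc{} has loss $O(\cost_k(X_n)+\Lambda(X_n))$, holds $O(k\log^6\frac n\delta)$ centers, and uses $O(kd\log^6\frac n\delta)$ time and memory at step $n$.
\end{thm}

We keep three devices from \cite{BIMD}: counting doublings, cutting time into dyadic blocks, and summing geometrically over epochs. The rings and the nearest-neighbor tree are both replaced by inequality \eqref{eq:decay} below. A similar decay argument appears in \cite{CGMS}.

\begin{proof}
\textbf{Near and far times.} For an interval $I=[a,b]$ inside an epoch, fix optimal $k$-means centers for $x_a,\dots,x_b$. Let $o_t$ be the distance from $x_t$ to these centers, and let $L_I=\sum_{t\in I}o_t^2$. Suppose $s<t$ are selected times of $I$ in the same optimal cluster, with $\ell_s>4o_s$ and $\ell_t>4o_t$. Since $x_s$ is still a center at time $t$,
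\begin{equation}\label{eq:decay}
\ell_t\le o_s+o_t<(\ell_s+\ell_t)/4,\qquad\text{so}\qquad \ell_t<\ell_s/3\quad\text{and}\quad\ell_t\le2\sqrt{L_I}.
\end{equation}
Call $t\in I$ \emph{far} if $\ell_t>4o_t$ and $\ell_t^2>L_I/b$, and \emph{near} otherwise. Then $\sum_{t\text{ near}}\ell_t^2\le17L_I$. By \eqref{eq:decay}, each cluster has at most $2+\log_3(2\sqrt b)\le2g_b$ selected far times.

\textbf{The good event.} For a set $T$ of times, let $N(T)$ count its selections and let $p(T)=\sum_{t\in T}p_t$. The epochs and the optimal centers depend only on $X$, so whether $t$ is near or far is decided before its coin is tossed. For $0\le p\le1$ we have $(1+p)2^{-2p}\le1$ and $(1-p/2)2^{p/2}\le1$. Conditioning step by step shows that $2^{N(\mathrm{near})-2p(\mathrm{near})}$ and $2^{p(\mathrm{far})/2-N(\mathrm{far})}$ have expectation at most $1$. By Markov's inequality, each of
\begin{equation}\label{eq:good}
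N(\mathrm{near})\le2p(\mathrm{near})+3g_b,\qquad p(\mathrm{far})\le2N(\mathrm{far})+6g_b\le10kg_b
\end{equation}
fails with probability at most $(\delta/2b)^3$. As $\sum_b2b(\delta/2b)^3<\delta$, we may assume \eqref{eq:good} for every $I$.

\textbf{The price.} We claim that $P\le L_t/k$ throughout step $t$. Resets respect this bound by \eqref{eq:w}, so a first violation would be a doubling, at some time $b$, of a price $P>L_b/(2k)$. Let $I$ consist of the times whose coins were tossed since $F$ was last reset. On $I$ the price is constant, so $p(\mathrm{near})\le17L_Ig_b^4/P\le34kg_b^4$. Hence
\[
25kg_b^5<N(I)\le2kg_b+68kg_b^4+3g_b\le73kg_b^4 .
\]
This forces $g_b<3$, whereas $b\ge N(I)>25$ forces $g_b>5$. The claim follows.

\textbf{Center complexity and memory.} At a time $t$ in epoch $i$, the claim and \eqref{eq:w} give $P\le tw_t^2/k\le256t^2w_{\tau_i}^2/k$. This is $2^{15}t^2$ times the initial price of the epoch. If that price is positive, the epoch has so far had $O(\log t)$ doublings and thus $O(kg_t^6)$ selections. If it is zero, then $w_t=0$, so there are at most $k$ distinct locations, each selected at most once. The centers consist of selections from the last two epochs and at most $k$ other points. The bounds on centers, time and memory follow.

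\textbf{Loss in one epoch.} Let $J=[a,b]$ be the part of an epoch up to time $n$. At every moment up to time $b$, each processed point is within $2\sqrt{L_b/k}$ of the centers. Indeed, the price bound shows that just after its own step it had a center within $\sqrt{L_b/k}$. If that center has been removed and the latest replacement was at $\tau_i$, then it lies within $w_{\tau_{i-1}}\le w_{\tau_i}/(16\sqrt{\tau_i})\le\sqrt{L_b/k}$ of the stored set $Z_{\tau_{i-1}}$. So for $t\in J$,
\begin{equation}\label{eq:single}
\max\{\ell_t^2,\ d(x_t,S_{t-1})^2\}\le2d(x_t,X_{t-1})^2+8L_b/k .
\end{equation}
This bounds the loss at time $a$. At every other time of $J$ the loss equals $\ell_t^2$.

Times with $p_t=1$ are selected. Take $I=J$. Those with $\ell_t\le4o_t$ contribute at most $16L_b$. By \eqref{eq:decay}, the others in a given cluster contribute at most $9/8$ times the first of them, and \eqref{eq:single} bounds these at most $k$ first terms.

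Times with $p_t<1$ satisfy $\ell_t^2\le p_tL_b/(kg_t^4)$. Take $I=J\cap[2^j,2^{j+1})$, on which $g\le g_t\le2g$ with $g=g_{2^j}\ge j+1$. The near times contribute at most $17L_I$. By \eqref{eq:good}, the far times with $p_t<1$ contribute at most $20L_b/(j+1)^3$. The costs $L_I$ of these disjoint blocks sum to at most $L_b$, so the total over $j$ is $O(L_b)$.

Altogether, the loss on $J$ is $O\big(L_b+\sum_{t\in J}d(x_t,X_{t-1})^2\big)$.

\textbf{Summing over epochs.} By \eqref{eq:w}, $L_{\tau_{i+1}}\ge w_{\tau_{i+1}}^2/64\ge4\tau_{i+1}w_{\tau_i}^2\ge4L_{\tau_i}$. An epoch with $\tau_{i+1}\le n$ has $L_b\le L_{\tau_{i+1}}$, and the last epoch has $L_b=L_n$. So the terms $L_b$ sum to at most $3L_n$. Each time $2\le t\le k$ has loss $d(x_t,X_{t-1})^2$. The total loss is therefore $O(\cost_k(X_n)+\Lambda(X_n))$.
\end{proof}

\end{document}
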